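# Parameter Choice for Convex Regularization of Poisson Data with Bounded Dynamic Range: an Oracle Inequality at Every Count Level

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the choice among $M$ convex penalized likelihood reconstructions from Poisson data, when the true and fitted means lie between a known positive background and $\kappa$ times that background. We construct a functional that estimates, up to a term common to all candidates, the Kullback-Leibler error measured at the detected photons. With probability $1-\alpha$, this error for the chosen reconstruction is at most $1+\varepsilon$ times that of any candidate, plus $\varepsilon$ times that candidate's ordinary Kullback-Leibler error, plus $C\log(2M/\alpha)$. The constant depends only on $\kappa$ and $\varepsilon$, so almost all detector bins may be empty. With logarithmically many expected counts in every bin, an oracle inequality for the ordinary error follows. At low counts we prove that no such inequality exists: every method can lose a multiple of $(\log M/\alpha)^2$. The rule is explicit but expensive, and it does not cover stopping the EM algorithm.

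**Keywords:** regularization, Poisson noise, parameter choice, oracle inequality, convex penalty, Positron Emission Tomography.

**Mathematics Subject Classification:** 65F22, 47A52, 62G05.

## 1 Introduction

In photon-limited imaging, an image $x$ has to be recovered from independent counts

$$b_i\sim\mathrm{Poi}(\mu_i),\qquad \mu=Kx+r, \tag{1.1}$$

where $K$ is an ill-conditioned $m\times n$ matrix and $r$ is a background. A standard regularized solution $x_\lambda$ minimizes

$$-L(b,Kx+r)+\lambda J(x), \tag{1.2}$$

where $L$ is the log-likelihood and $J$ is a convex penalty, such as total variation or a Gibbs energy. We ask whether $\lambda$ can be chosen from the data nearly as well as by an oracle who knows $\mu$.

Santos and De Pierro (2009) proposed to judge $x_\lambda$ by the Kullback-Leibler distance from $\mu$ to $Kx_\lambda+r$. They introduced a Monte Carlo functional, REKL, for nonlinear reconstruction methods. They showed that it is unbiased up to a constant and Taylor remainders, and tested it on the EM and ART iterations. Deledalle (2017) gave a functional that is exactly unbiased up to a constant, and Massa and Benvenuto (2021) proved asymptotic unbiasedness of a related one at high counts. Unbiasedness, however, does not control the error at the minimizing parameter.

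Such control is known in other settings. Under Gaussian noise there are oracle inequalities for ordered linear methods (Kneip, 1994; Li and Werner, 2020). There are also inequalities for finitely many Lipschitz estimators, with a remainder involving their Jacobians (Bellec and Zhang, 2021). For Poisson data, Werner and Hohage (2012) obtained convergence rates for a Lepskii rule under source conditions. One can also withhold some photons for validation (Coakley, 1991; Birgé, 2007; Oliveira, Lei and Tibshirani, 2022), but this evaluates the reconstructions at a lower dose.

This paper gives an oracle inequality for the reconstructions computed from the full data. It holds for every matrix, every convex penalty and every count level, provided the dynamic range is bounded as in (2.1).

Low counts change the problem. The likelihood has no curvature in an empty bin, and one photon can change the fit there completely. We prove that the ordinary Kullback-Leibler oracle then cannot be matched by any method. The quantity that can be estimated is the error at the detected photons. It agrees with the ordinary error up to a factor close to one when all bins are well filled.

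Several ideas are borrowed. Refitting with simulated replacements for missing data is the self-consistency principle; see Lee and Meng (2007). Predicting at a point after adding a fictitious observation there is used by Forster and Warmuth (2002) and Mourtada and Gaïffas (2022). Deducing concentration of a loss from concentration of an optimal value follows Chatterjee (2014) and van de Geer and Wainwright (2017).

Section 2 sets up the problem and defines the functional. Section 3 proves the main result. Section 4 gives its consequences for tomography and the impossibility theorem, and Section 5 discusses what remains open.

## 2 The PET Problem and Mathematical Preliminaries

In Positron Emission Tomography (PET), $b_i$ is the number of coincidences in bin $i$, and $r_i$ accounts for scattered and random events. We assume that $r\in(0,\infty)^m$ and $\kappa>1$ are known and that

$$\mu\in\mathcal B=\{f\in\mathbb R^m:\ r_i\le f_i\le\kappa r_i\ \text{for all } i\}. \tag{2.1}$$

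Fitted means are also required to lie in $\mathcal B$. The numbers $r_i$ may be arbitrarily small.

Put $L(y,f)=\sum_i(y_i\log f_i-f_i)$ and $\varphi(t)=e^t-1-t$. We use two measures of error,

$$\mathrm{KL}(\mu,f)=\sum_i\mu_i\,\varphi\Big(\log\frac{f_i}{\mu_i}\Big),\qquad \mathrm{KL}_b(\mu,f)=\sum_i b_i\,\varphi\Big(\log\frac{f_i}{\mu_i}\Big). \tag{2.2}$$

The first is the usual Kullback-Leibler distance. The second sums the same pointwise error over the detected photons. For nonrandom $f$, its expectation is the first. We write $\Lambda(f)$ for the sum of the two.

A *penalty* is a convex lower semicontinuous function $h:\mathcal B\to\mathbb R\cup\{+\infty\}$ that is not identically infinite and does not depend on the data. A *fit* for $h$ is any $f\in\mathcal B$ at which $-L(b,f)+h(f)$ is within $1$ of its minimum. This allows for nonuniqueness and for inexact solvers.

To cover (1.2), let $J$ be lower semicontinuous on a compact convex set $\mathcal X$ of images with $K\mathcal X+r\subset\mathcal B$, and take

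$$h(f)=\lambda\min\{J(x):x\in\mathcal X,\ Kx+r=f\}.$$

For a count vector $y$, a vector $\nu\in\mathcal B$ and a weight $\gamma>0$, let $f(y;\nu,\gamma)$ be the unique minimizer over $\mathcal B$ of

$$-L(y,f)+h(f)+\gamma\,\mathrm{KL}(\nu,f). \tag{2.3}$$

Given also counts $z$ and a rate $p$, draw $\xi\sim\mathrm{Poi}(p\nu)$ with independent components, and define

$$f^+_i=f_i(z+\xi+e_i;\nu,\gamma),\qquad i=1,\dots,m, \tag{2.4}$$

where $e_i$ is the $i$-th unit vector. Thus $f_i^+$ is the value fitted to bin $i$ after a photon has been inserted there. The symbol $E_\nu$ denotes expectation over $\xi$ alone.

The functional has parameters $0<q<p<1$ and $\gamma,\gamma'>0$. It is computed in three steps.

1. Split $b=b^{(1)}+b^{(2)}+b^{(3)}$ by assigning each photon independently to a part, with probabilities $1-p$, $p-q$ and $q$. The parts are independent Poisson vectors.
2. Start from $\nu=r$. Replace $\nu$ by $E_\nu f^+$, using (2.4) with $z=b^{(1)}$, rate $p$ and weight $\gamma$. Do this $\lceil\log_2N\rceil$ times, where $N=2+\sum_i r_i$.
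3. With the resulting $\nu$, use (2.4) with $z=b^{(1)}+b^{(2)}$, rate $q$ and weight $\gamma'$. Set

$$\bar f=E_\nu f^+,\qquad V=-E_\nu L\big(b^{(3)}/q,\,f^+\big). \tag{2.5}$$

The simulated photons restore the original dose. The last term of (2.3) supplies curvature in the empty bins.

## 3 Main Theoretical Result

The first theorem shows that $V$ estimates the realized error, up to a term that does not involve the penalty.

**Theorem 3.1.** Let $\kappa>1$ and $0<\delta\le1$. There are parameters $p,q,\gamma,\gamma'$ and a constant $C_*$, depending only on $\kappa$ and $\delta$, with the following property. Assume (2.1), let $h$ be a penalty and let $0<\alpha<1$. With probability at least $1-\alpha$, every fit $f$ for $h$ satisfies

$$\big|V+L(b^{(3)}/q,\mu)-\mathrm{KL}_b(\mu,f)\big|\le\delta\Lambda(f)+C_*\log(2/\alpha), \tag{3.1}$$

$$\mathrm{KL}(\mu,\bar f)\le \mathrm{KL}_b(\mu,f)+\delta\Lambda(f)+C_*\log(2/\alpha). \tag{3.2}$$

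Now take penalties $h_1,\dots,h_M$ and compute their pairs $(V_j,\bar f_j)$ from the same split. Let $(f_\lambda)$ be any family in which each $f_\lambda$ is a fit for some $h_{j(\lambda)}$. Choose $\hat\lambda$ to minimize, to within $1$,

$$V_{j(\lambda)}+\beta\,\mathrm{KL}(\bar f_{j(\lambda)},f_\lambda). \tag{3.3}$$

**Theorem 3.2.** Assume (2.1) and let $0<\varepsilon\le1$. There are $\delta,\beta,C_*>0$, depending only on $\kappa$ and $\varepsilon$, such that the following holds when the parameters of Theorem 3.1 for this $\delta$ are used. For each $0<\alpha<1$, outside an event of probability at most $\alpha$ that does not depend on the family, both

$$\mathrm{KL}_b(\mu,f_{\hat\lambda})+\delta\,\mathrm{KL}(\mu,f_{\hat\lambda})\qquad\text{and}\qquad \mathrm{KL}(\mu,\bar f_{j(\hat\lambda)})$$

are at most

$$\inf_\lambda\big\{(1+\varepsilon)\,\mathrm{KL}_b(\mu,f_\lambda)+\varepsilon\,\mathrm{KL}(\mu,f_\lambda)\big\}+C_*\log(2M/\alpha). \tag{3.4}$$

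We begin with some elementary facts. Throughout, $C$ denotes constants that depend only on $\kappa$. For weights $w\ge0$, put

$$\|u\|_w^2=\sum_iw_iu_i^2,\qquad \Phi_w(u)=\sum_iw_i\varphi(u_i).$$

If the entries of $u$ and $u'$ are at most $\log\kappa$ in absolute value, then

$$\frac{\|u\|_w^2}{2\kappa}\le\Phi_w(u)\le\frac\kappa2\|u\|_w^2,\qquad \big|\Phi_w(u)^{1/2}-\Phi_w(u')^{1/2}\big|\le C\|u-u'\|_w . \tag{3.5}$$

Indeed, on this range $\varphi''\in[1/\kappa,\kappa]$ and $\sqrt\varphi$ is Lipschitz. In particular, $\mathrm{KL}(f,f')$ is comparable to $\|\log(f/f')\|_\mu^2$ on $\mathcal B$. It is therefore symmetric and satisfies the triangle inequality up to factors $C$. We also use that, for $0<\eta\le1$,

$$|\sqrt a-\sqrt{a'}|\le t\quad\Longrightarrow\quad|a-a'|\le\eta a+2t^2/\eta. \tag{3.6}$$

Let $\xi$ have independent binomial or Poisson components with mean vector $a$. Their moment generating functions give, for every real vector $\psi$,

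$$E\exp\big(\langle\xi-a,\psi\rangle-\Phi_a(\psi)\big)\le1. \tag{3.7}$$

Consequently, for $0\le\psi_i\le\kappa^2$, $t>0$ and $0<\eta\le1$,

$$E\exp\big(t\langle\xi,\psi\rangle-te^{t\kappa^2}\langle a,\psi\rangle\big)\le1, \tag{3.8}$$

$$E\exp\big(\pm\eta\langle\xi-a,\psi\rangle-C\eta^2\langle a,\psi\rangle\big)\le1. \tag{3.9}$$

In the Poisson case we also have the identity (Hudson, 1978)

$$E\{\xi_iH(\xi)\}=a_iE\{H(\xi+e_i)\}. \tag{3.10}$$

Finally, let $\xi^*\sim\mathrm{Poi}(p\mu)$ be independent of a random variable $Z$. The relative entropy of $\mathrm{Poi}(p\nu)$ with respect to $\mathrm{Poi}(p\mu)$ is $p\,\mathrm{KL}(\nu,\mu)$. So the Gibbs variational inequality gives, simultaneously for all $\nu\in\mathcal B$,

$$E_\nu H(Z,\xi)\le\log E\big(e^{H(Z,\xi^*)}\mid Z\big)+Cp\,\mathrm{KL}(\mu,\nu). \tag{3.11}$$

If $Ee^{H(Z,\xi^*)}\le1$, Markov's inequality shows that the logarithm is at most $\ell$ outside an event of probability $e^{-\ell}$.

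For a fixed weight $\gamma$, write

$$u^\nu(y)=\log\frac{f(y;\nu,\gamma)}{\mu},\qquad u(y)=u^\mu(y),\qquad S(y)=\Phi_y(u(y)).$$

The map $u$ depends on the unknown $\mu$ and is used only in the analysis.

**Lemma 3.3.** (i) If $f$ minimizes $\Psi(f)=-\sum_iw_i\log f_i+H(f)$ over $\mathcal B$, with $w\ge0$ and $H$ convex, then

$$\Psi(f')-\Psi(f)\ge\|\log(f'/f)\|_w^2/(2\kappa)\qquad\text{for all }f'\in\mathcal B.$$

(ii) $\|u^\nu(y)-u(y)\|_y^2\le C\gamma\,\mathrm{KL}(\mu,\nu)$.

(iii) Every fit $f$ satisfies

$$\|u(b)-\log(f/\mu)\|_b^2+\gamma\Phi_\mu(u(b))\le C\big(\gamma\,\mathrm{KL}(\mu,f)+1\big).$$

**Proof.** Optimality along the segment from $f$ to $f'$ gives $H(f')-H(f)\ge\sum_iw_i(f_i'/f_i-1)$. Hence $\Psi(f')-\Psi(f)\ge\Phi_w(\log(f'/f))$, which proves (i).

For (ii), put $v=u^\nu(y)-u(y)$. Apply (i) to (2.3) with $\mu$ in place of $\nu$, and add the optimality inequality for (2.3) itself. This gives

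$$\frac{\|v\|_y^2+\gamma\|v\|_\mu^2}{2\kappa}\le\gamma\langle\nu-\mu,v\rangle\le\frac{\gamma\|v\|_\mu^2}{2\kappa}+C\gamma\,\mathrm{KL}(\mu,\nu).$$

For (iii), let $f^0$ minimize $\Psi=-L(b,\cdot)+h$, and put $f^1=f(b;\mu,\gamma)$. Then

$$\Psi(f^1)+\gamma\,\mathrm{KL}(\mu,f^1)\le\Psi(f)+\gamma\,\mathrm{KL}(\mu,f),\qquad \Psi(f)\le\Psi(f^0)+1.$$

Apply (i) at $f^0$, with $f'=f^1$ and with $f'=f$, and use the triangle inequality. □

The next lemma takes the place of Gaussian concentration. It requires no lower bound on the Poisson means.

**Lemma 3.4.** Let $P=\mathrm{Poi}(a)$, and attach to each count vector $\xi$ a vector $u_\xi$ with entries in $[-\log\kappa,\log\kappa]$. If $s\ge1$ and $P(\mathcal A),P(\mathcal A')\ge e^{-s}$, there are $\xi\in\mathcal A$ and $\xi'\in\mathcal A'$ such that

$$\langle\xi'-\xi,u_{\xi'}\rangle\le C\sqrt{s\big(\|u_{\xi'}\|_{\xi'+a}^2+s\big)}.$$

**Proof.** Draw $\xi,\xi'$ independently from $P$. Conditionally on $\xi'$, apply (3.7) with $\psi_i=u_{\xi',i}^2/\log^2\kappa$. It shows that

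$$\|u_{\xi'}\|_\xi^2\le2\|u_{\xi'}\|_a^2+3s\log^2\kappa \tag{3.12}$$

fails with probability at most $e^{-3s}$. The event that $\xi\in\mathcal A$, $\xi'\in\mathcal A'$ and (3.12) holds thus has probability at least $e^{-2s}-e^{-3s}\ge e^{-3s}$. Fix a value $Y$ of $\xi+\xi'$ for which its conditional probability is at least $e^{-3s}$.

Given $Y$, its photons are assigned to $\xi$ or $\xi'$ by fair coins. On the cube of coin outcomes $\omega$, with uniform measure $\pi$, let $\xi(\omega)$ count the heads in each bin. Let $\Omega$ be the set of outcomes realizing the event, and let $\Omega'$ be its image under reversal of all coins. Both have measure at least $e^{-3s}$.

The convex distance inequality (Talagrand, 1995, Theorem 4.1.1) states that

$$\pi(\Omega)\,\pi\{d(\cdot,\Omega)\ge t\}\le e^{-t^2/4},\qquad d(\omega',\Omega)=\sup_{v\ge0,\ |v|_2\le1}\ \min_{\omega\in\Omega}\sum_{k:\,\omega_k\ne\omega'_k}v_k .$$

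Hence some $\omega'\in\Omega'$ has $d(\omega',\Omega)<5\sqrt s$. Put $\xi'=\xi(\omega')\in\mathcal A'$, and give each photon in bin $i$ the weight $|u_{\xi',i}|$. We obtain $\omega\in\Omega$ with

$$\langle\xi'-\xi(\omega),u_{\xi'}\rangle\le5\sqrt s\,\|u_{\xi'}\|_Y.$$

Since $\omega'\in\Omega'$, (3.12) holds with $Y-\xi'$ in place of $\xi$. This bounds $\|u_{\xi'}\|_Y$ as required. □

We can now compare real and simulated photons. It is essential that the constant $A$ below does not depend on $p$.

**Proposition 3.5.** Let $0<\eta\le e^{-\kappa^2}$ and $0<\theta\le1$. There is $A=A(\kappa,\eta,\theta)$ with the following property. Let $0<p\le\eta^2$ and $\gamma=\theta p$. Let $b=z+\xi^*$, where $z\sim\mathrm{Poi}((1-p)\mu)$ and $\xi^*\sim\mathrm{Poi}(p\mu)$ are independent. For $\ell\ge2$, outside an event of probability $6e^{-\ell}$, all fits $f$ and all $\nu\in\mathcal B$ satisfy

$$\big|E_\nu S(z+\xi)-\mathrm{KL}_b(\mu,f)\big|\le C\eta\Lambda(f)+A\big(\ell+p\,\mathrm{KL}(\mu,\nu)\big). \tag{3.13}$$

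**Proof.** The constants $A_0,A_1,A_2$ below depend only on $\kappa,\eta,\theta$. Put

$$u_\xi=u(z+\xi),\qquad w=z+\gamma\mu,\qquad F(\xi)=\Phi_w(u_\xi),\qquad G(\xi)=\Phi_z(u_\xi).$$

Then $G\le F$ and $S(z+\xi)=G(\xi)+\Phi_\xi(u_\xi)$.

Given $b$, the vector $\xi^*$ is binomial with mean $pb$. Apply (3.8) with $t=1$ and $\psi_i=\varphi(u_i(b))$. Since $pe^{\kappa^2}\le\eta\le1/2$, we get

$$E\exp\big(\tfrac12\Phi_{\xi^*}(u_{\xi^*})-\eta G(\xi^*)\big)\le1.$$

Outside an event of probability $e^{-\ell}$, the corresponding expectation given $z$ is at most $e^\ell$. Fix such a $z$ and let $P=\mathrm{Poi}(p\mu)$. For every $s\ge\ell$, the set

$$R_s=\{\xi:\ \Phi_\xi(u_\xi)\le2\eta G(\xi)+6s\}$$

has $P(R_s)\ge1-e^{-2s}$.

*Claim.* If $s\ge\ell$ and $P(\mathcal A),P(\mathcal A')\ge e^{-s}$, there are $\xi\in\mathcal A$ and $\xi'\in\mathcal A'$ such that, for both $H=F$ and $H=G$,

$$\big|\sqrt{H(\xi)}-\sqrt{H(\xi')}\big|\le\eta\sqrt{\max\{F(\xi),F(\xi')\}}+A_0\sqrt s. \tag{3.14}$$

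To prove it, consider the optimal value

$$W(\xi)=\max_{f\in\mathcal B}\Big\{\langle z+\xi,\log(f/\mu)\rangle-\sum_if_i-h(f)-\gamma\,\mathrm{KL}(\mu,f)\Big\}.$$

Lemma 3.3(i) gives

$$\|u_\xi-u_{\xi'}\|_w^2/(2\kappa)\le W(\xi)-W(\xi')+\langle\xi'-\xi,u_{\xi'}\rangle .$$

Intersect both sets with $R_s$, and take a conditional median of $W$ on each. By symmetry, we may assume that the first median does not exceed the second. Keep the part of the first set where $W$ is at most its median, and the part of the second where $W$ is at least its median.

These parts have probability at least $e^{-s}/4\ge e^{-2s}$, and $W(\xi)\le W(\xi')$ for every pair taken from them. Moreover,

$$\|u_{\xi'}\|^2_{\xi'+p\mu}\le C\big(F(\xi')/\theta+s\big)\qquad\text{for }\xi'\in R_s.$$

Lemma 3.4 therefore supplies a pair with $\|u_\xi-u_{\xi'}\|_w^2\le C\sqrt{s(F(\xi')/\theta+s)}$. The claim follows from (3.5) and the arithmetic-geometric mean inequality.

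Let $G_0\le F_0$ be the smallest medians of $G$ and $F$ under $P$, and put $\rho=2\sqrt{F_0}+2A_0\sqrt s$. Then

$$P\{\sqrt F>\rho\}<e^{-s},\qquad P\{2\sqrt F+2A_0\sqrt s<\sqrt{F_0}\}<e^{-s}. \tag{3.15}$$

Otherwise, pairing these sets with $\{F\le F_0\}$ and $\{F\ge F_0\}$, respectively, would contradict (3.14), because $\eta\le1/2$.

The sets $\{G\le G_0,\sqrt F\le\rho\}$ and $\{G\ge G_0,\sqrt F\le\rho\}$ have probability at least $1/2-e^{-s}\ge e^{-s}$. Apply the claim twice more, pairing them with the upper and lower tails of $G$ inside $\{\sqrt F\le\rho\}$. Outside a set of probability $3e^{-s}$, this gives

$$\sqrt F\le\rho,\qquad |\sqrt G-\sqrt{G_0}|\le\eta\rho+A_0\sqrt s .$$

These inequalities imply $|G-G_0|\le2\rho(\eta\rho+A_0\sqrt s)$. Together with the definition of $R_s$, this yields

$$P\big\{|S(z+\xi)-G_0|>C\eta F_0+A_1s\big\}\le4e^{-s},\qquad s\ge\ell. \tag{3.16}$$

Put $H=(|S(z+\xi)-G_0|-C\eta F_0)_+/(2A_1)$. Integrating (3.16) gives $E_Pe^H\le e^{\ell/2}+4e^{-\ell/2}\le e^\ell$. By (3.11), for all $\nu$,

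$$|E_\nu S(z+\xi)-G_0|\le C\eta F_0+2A_1\big(\ell+Cp\,\mathrm{KL}(\mu,\nu)\big). \tag{3.17}$$

Next apply (3.15) and (3.16) to $\xi^*$, with $s=\ell$. Outside an event of conditional probability $5e^{-\ell}$,

$$|S(b)-G_0|\le C\eta F_0+A_1\ell,\qquad F_0\le8F(\xi^*)+8A_0^2\ell. \tag{3.18}$$

Lemma 3.3(iii), (3.5), (3.6) and $\gamma\le\eta^2$ give, for every fit,

$$|S(b)-\mathrm{KL}_b(\mu,f)|\le C\eta\Lambda(f)+C/\eta. \tag{3.19}$$

They also give $F(\xi^*)\le S(b)+\gamma\Phi_\mu(u(b))\le C\Lambda(f)+C/\eta$. Hence $F_0\le C\Lambda(f)+A_2\ell$. Combining (3.17), (3.18) and (3.19) proves (3.13). □

**Proof of Theorem 3.1.** Put $\ell=\log(20/\alpha)$, $\Lambda=\Lambda(f)$ and $D(\nu)=\mathrm{KL}(\mu,\nu)$. None of the exceptional events below depends on $f$.

Consider (2.4) with any rate $p$ and weight $\theta p$. Write $y=z+\xi$ and

$$g=E_\nu\mathrm{KL}(\mu,f^+),\qquad g^*=\frac1pE_\nu\sum_i\xi_i\frac{\mu_i}{\nu_i}\varphi(u_i(y)).$$

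By (3.10), $g$ equals the expression for $g^*$ with $u^\nu$ in place of $u$. Jensen's inequality, (3.5) and Lemma 3.3(ii) therefore give

$$D(E_\nu f^+)\le g,\qquad \big|\sqrt g-\sqrt{g^*}\big|^2\le\frac CpE_\nu\|u^\nu(y)-u(y)\|_\xi^2\le C\theta D(\nu). \tag{3.20}$$

*Analysis of step 2.* Here $z=b^{(1)}$ and $\xi^*=b^{(2)}+b^{(3)}$. Let $t\ge1$. Apply (3.8) to $\xi^*$ given $b$, with $\psi_i=\varphi(u_i(b))$, and then apply (3.11). Outside an event of probability $e^{-\ell}$, all $\nu$ satisfy

$$E_\nu\Phi_\xi(u(y))\le pe^{t\kappa^2}E_\nu S(y)+\big(\ell+CpD(\nu)\big)/t .$$

By (3.20),

$$D(E_\nu f^+)\le Ce^{t\kappa^2}E_\nu S(y)+C\ell/p+C(\theta+1/t)D(\nu).$$

Fix $\theta$ and $t$ so that $C(\theta+1/t)\le1/4$. Bound $E_\nu S(y)$ by Proposition 3.5 with $\eta=e^{-\kappa^2}$. Then fix $p\le\eta^2$ so that $Ce^{t\kappa^2}Ap\le1/4$, and set $\gamma=\theta p$. These choices depend only on $\kappa$.

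Outside an event of probability $7e^{-\ell}$, we obtain

$$D(E_\nu f^+)\le\tfrac12D(\nu)+C(\Lambda+\ell)\qquad\text{for all }\nu\in\mathcal B.$$

Since $D(r)\le CN$, the output $\nu$ of step 2 satisfies

$$D:=D(\nu)\le C(\Lambda+\ell). \tag{3.21}$$

This $\nu$ is a function of $b^{(1)}$ alone.

*Analysis of step 3.* Let $\eta\le e^{-\kappa^2}$ now be a small number, to be fixed at the end. Put

$$\theta=\eta^2,\qquad q=\min\{p\eta^2,\ \eta/A(\kappa,\eta,\eta^2)\},\qquad\gamma'=\eta^2q.$$

From here on, $u,S,g,g^*$ and $E_\nu$ refer to rate $q$, weight $\gamma'$ and $z=b^{(1)}+b^{(2)}$. Constants $C_\eta$ depend only on $\kappa$ and $\eta$. By (3.20) and (3.6),

$$|g-g^*|\le\eta g^*+C\eta D. \tag{3.22}$$

Put $Y=b^{(2)}+\xi$ and $g'=E_\nu\Phi_Y(u(y))/p$. Given $b^{(1)}$ and $Y$, the components of $\xi$ are independent binomials with means

$$a_i=\frac{Y_i\,q\nu_i}{(p-q)\mu_i+q\nu_i}.$$

The vector $\psi_i=(\mu_i/\nu_i)\varphi(u_i(y))$ is determined by $b^{(1)}$ and $Y$. Since $q/p\le\eta^2$, the number $\langle a,\psi\rangle$ equals $(q/p)\Phi_Y(u(y))$ up to a relative error $C\eta$.

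Apply (3.9) conditionally, then Jensen's inequality over $\xi$, and then Markov's inequality. Outside an event of probability $2e^{-\ell}$,

$$|g^*-g'|\le C\eta g'+\ell/(q\eta). \tag{3.23}$$

Given $b$, the vector $b^{(2)}+b^{(3)}$ is binomial with mean $pb$. Apply (3.9) to it with $\psi_i=\varphi(u_i(b))$. Then use (3.11) at rate $q$, with $Z=(b^{(1)},b^{(2)})$ and $\xi^*=b^{(3)}$. Outside an event of probability $2e^{-\ell}$,

$$|g'-E_\nu S(y)|\le C\eta E_\nu S(y)+\frac{\ell+CqD}{p\eta}\le C\eta\big(E_\nu S(y)+D\big)+C_\eta\ell. \tag{3.24}$$

Proposition 3.5 at rate $q$ gives, outside an event of probability $6e^{-\ell}$,

$$|E_\nu S(y)-\mathrm{KL}_b(\mu,f)|\le C\eta\Lambda+\eta D+C_\eta\ell. \tag{3.25}$$

From (3.21)–(3.25) we conclude that

$$|g-\mathrm{KL}_b(\mu,f)|\le C\eta\Lambda+C_\eta\ell. \tag{3.26}$$

It remains to compare $g$ with $V$. Put $\bar u=E_\nu\log(f^+/\mu)$. Then

$$V+L(b^{(3)}/q,\mu)=g-\langle b^{(3)}/q-\mu,\bar u\rangle .$$

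The vector $\bar u$ is independent of $b^{(3)}$, and $\|\bar u\|_\mu^2\le Cg$ by Jensen's inequality. Apply (3.7) with $\psi=\pm\eta\bar u$. Outside an event of probability $2e^{-\ell}$, the inner product is at most $C\eta g+\ell/(q\eta)$ in absolute value.

The exceptional probabilities add up to $19e^{-\ell}<\alpha$. Take $\eta$ to be a sufficiently small multiple of $\delta$. The last estimate and (3.26) then prove (3.1), while (3.20) and (3.26) prove (3.2). □

**Proof of Theorem 3.2.** Apply Theorem 3.1 to each penalty with $\alpha/M$ in place of $\alpha$, and call the common remainder $R$. For a member of the family, write

$$a=\mathrm{KL}_b(\mu,f_\lambda),\qquad k=\mathrm{KL}(\mu,f_\lambda),\qquad d=\mathrm{KL}(\bar f_{j(\lambda)},f_\lambda).$$

By (3.2) and the approximate triangle inequality, there is $C_0=C_0(\kappa)\ge1$ such that

$$k\le C_0(2a+\delta k+R+d),\qquad d\le C_0(2a+2k+R).$$

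Take $\delta=\varepsilon/(100C_0^2)$ and $\beta=4C_0\delta$. The first inequality gives $\beta d\ge2\delta k-8C_0\delta a-2R$.

Let $Q$ be the criterion (3.3) plus $L(b^{(3)}/q,\mu)$, a term that does not depend on $\lambda$. By (3.1),

$$(1-9C_0\delta)(a+\delta k)-3R\le Q\le a+9C_0^2\delta(a+k)+3C_0R.$$

Compare $Q$ at $\hat\lambda$ with $Q$ at an arbitrary $\lambda$. It follows that $(1+\delta)(a+\delta k)+R$, evaluated at $\hat\lambda$, is at most (3.4) for a suitable $C_*$. By (3.2), this quantity dominates both expressions in the theorem. □

## 4 Application to Positron Emission Tomography

We keep assumption (2.1). In this section, $C_*$ denotes constants that depend only on $\kappa$ and $\varepsilon$. We first let the parameter in (1.2) range over an interval.

**Corollary 4.1.** Let $h$ be a penalty, and let $f_\lambda$ minimize $-L(b,\cdot)+\lambda h$ over $\mathcal B$, for $0<\lambda_0\le\lambda\le\lambda_1$. For each $0<\alpha<1$ there is a rule of the form (3.3) for which the conclusion of Theorem 3.2 holds with probability at least $1-2\alpha$. The infimum is over the whole interval, and the remainder is

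$$C_*\log\big(N(1+\log(\lambda_1/\lambda_0))/\alpha\big).$$

**Proof.** Put $\zeta=\alpha/(2\kappa^2N)$ and cover the interval by a geometric grid of ratio $1+\zeta$. It has $M\le2+2\zeta^{-1}\log(\lambda_1/\lambda_0)$ points. By Markov's inequality, $\sum_ib_i\le\kappa N/\alpha$ with probability at least $1-\alpha$. On this event, $L(b,\cdot)$ varies by at most $1/\zeta$ on $\mathcal B$.

Let $t\lambda$ be a grid point with $1\le t\le1+\zeta$. The identity

$$-L+t\lambda h=t(-L+\lambda h)+(t-1)L$$

shows that $f_\lambda$ is a fit for $t\lambda h$. Theorem 3.2 now applies. □

Next we consider the expected Kullback-Leibler distance, which is the target of Santos and De Pierro (2009). Let $f^j(b)$ be a fit for $h_j$, for $j=1,\dots,M$, and let $\hat\jmath$ be chosen by (3.3). For $b_i\ge1$ put

$$\Delta^j_i=\log f^j_i(b)-\log f^j_i(b-e_i),$$

and put $\Delta_i^j=0$ otherwise. This is the influence of one photon on its own bin. Let $\hat x$ minimize $\mathrm{KL}(Kx+r,\bar f_{\hat\jmath})$ over $\mathcal X$.

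**Corollary 4.2.** If $\mu\in K\mathcal X+r$, then, at every count level,

$$E\,\mathrm{KL}(\mu,K\hat x+r)\le\min_j\Big\{(1+4\varepsilon)E\,\mathrm{KL}(\mu,f^j)+C_*E\sum_ib_i(\Delta_i^j)^2\Big\}+C_*\log(2M).$$

**Proof.** Write $\hat f=K\hat x+r$ and $\bar f=\bar f_{\hat\jmath}$. By optimality of $\hat x$,

$$\mathrm{KL}(\mu,\bar f)-\mathrm{KL}(\mu,\hat f)-\mathrm{KL}(\hat f,\bar f)=\langle\mu-\hat f,\log(\hat f/\bar f)\rangle\ge0.$$

So (3.4) also bounds $\mathrm{KL}(\mu,\hat f)$. The rule does not depend on $\alpha$, and the bound can be integrated.

By (3.10), $E\,\mathrm{KL}_b(\mu,f^j)=E\sum_i\mu_i\varphi(\log(f_i^j(b+e_i)/\mu_i))$. Using (3.5), (3.6) and (3.10) once more, this is at most

$$(1+\varepsilon)E\,\mathrm{KL}(\mu,f^j)+\frac C\varepsilon E\sum_ib_i(\Delta_i^j)^2.\qquad\square$$

After multiplication by $m$, the trace term of REKL approximates $\sum_ib_i\Delta_i^j$. The extra term above involves the squares of the same influences, and it needs to be small only for the best candidate.

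With enough photons, the chosen fit itself satisfies an inequality in the ordinary distance alone.

**Corollary 4.3.** (i) Suppose that $\varepsilon\le1/2$ and $\min_i\mu_i\ge3\varepsilon^{-2}\log(2m/\alpha)$. With probability at least $1-2\alpha$,

$$\mathrm{KL}(\mu,f^{\hat\jmath})\le(1+9\varepsilon)\min_j\mathrm{KL}(\mu,f^j)+C_*\log(2M/\alpha). \tag{4.1}$$

(ii) Suppose instead that $\mu$ and all fits lie in $K\mathcal X+r$, and that $\tau\log(n/\alpha)\le1$, where

$$\tau=\max_i\sup_{Kx\ne0}\frac{(Kx)_i^2/\mu_i^2}{\sum_k(Kx)_k^2/\mu_k}.$$

Then (4.1) holds with the same probability and with $C_*$ in place of $1+9\varepsilon$.

**Proof.** In case (i), the Chernoff bound gives $|b_i-\mu_i|\le\varepsilon\mu_i$ for all $i$, with probability at least $1-\alpha$. Then $|\mathrm{KL}_b-\mathrm{KL}|\le\varepsilon\,\mathrm{KL}$ on $\mathcal B$, and Theorem 3.2 gives (4.1).

In case (ii), choose coordinates $x'$ on the range of $K$ such that $(Kx)_i/\mu_i=\langle v_i,x'\rangle$ and $\sum_i\mu_iv_iv_i^t=I$. Then $|v_i|^2\le\tau$. For independent symmetric matrices $X_i$ and $s>0$, Theorem 3.6 of Tropp (2012) states that

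$$P\Big\{\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big\}\le e^{-st}\,\mathrm{Tr}\exp\Big(\sum_i\log Ee^{sX_i}\Big).$$

Take $X_i=b_iv_iv_i^t$, $s=1/\tau$ and $t=3$. Since $\log Ee^{sX_i}\preceq(e-1)s\mu_iv_iv_i^t$, the probability is at most $ne^{-1/\tau}\le\alpha$. Outside this event, $\mathrm{KL}_b\le C\,\mathrm{KL}$ for all fits, and Theorem 3.2 applies. □

When the $|v_i|$ are comparable, condition (ii) asks only for logarithmically many photons per pixel, however finely the detectors are binned. The next theorem shows that some condition of this kind is necessary.

**Theorem 4.4.** There are absolute constants $c,\alpha_0>0$ with the following property. For $M\ge2$ and $0<\alpha\le\alpha_0$, there exist a box $\mathcal B$ with $\kappa=3$ and $M$ penalties, with exact minimizers $f^1,\dots,f^M$, such that every estimator $\hat f$, randomized or not, satisfies

$$P\Big\{\min_j\mathrm{KL}(\mu,f^j)\le1\ \text{ and }\ \mathrm{KL}(\mu,\hat f)\ge c\Big(\frac{\log M}{\alpha}\Big)^2\Big\}\ge\alpha$$

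for some $\mu\in\mathcal B$. The number of bins is polynomial in $(\log M)/\alpha$.

**Proof.** We construct $M$ decoders for a code and then realize them by convex penalties. Put

$$d=\big\lfloor(\log M/(128\alpha))^2\big\rfloor.$$

For small $\alpha_0$, the number $d$ is large and $\log M\le\sqrt d$. Take $d$ blocks of $n_0=\lceil d/\alpha\rceil$ bins, with $r_i=1/(10n_0)$. A word $x\in\{1,2\}^d$ defines the mean $\mu_i=x_kr_i$ in block $k$. The block totals are $\mathrm{Poi}(x_k/10)$ and are sufficient for $x$.

Draw a code of $Q$ independent uniform words and transmit one of them at random. Let $s(Q)$ be the average success probability of maximum likelihood decoding. Let $\iota$ be the log-likelihood ratio of the transmitted word against the uniform mixture of all $2^d$ words. The bounds of Shannon (1957) and Wolfowitz (1957) give

$$1-s(Q)\le P\{\iota\le\log Q+3\}+e^{-3},\qquad s(Q)\le P\{\iota>\log Q-3\}+e^{-3}.$$

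The first follows by applying Markov's inequality to the likelihood ratio of each competing word. The second follows by summing over the disjoint decoding regions.

The variable $\iota$ is a sum of $d$ independent terms, each of mean

$$I\le\tfrac12\mathrm{KL}(0.2,0.1)\le1/50.$$

Each term is at most $\log2$, and is below $-t$ with probability at most $e^{-t}$. Its variance is therefore at most $3$. By Chebyshev's inequality,

$$s(Q)\ge\tfrac34\ \text{ if }\log Q\le Id-7\sqrt d,\qquad s(Q)\le\tfrac14\ \text{ if }\log Q\ge Id+7\sqrt d. \tag{4.2}$$

Also $s(1)=1$. Along the powers of $M$, the function $s$ thus drops by at least $1/2$ in at most $16\sqrt d/\log M$ steps. Hence there is $Q$ with

$$s(Q)-s(MQ)\ge\frac{\log M}{32\sqrt d},\qquad\log(MQ)\le Id+8\sqrt d.$$

Divide a random code of size $MQ$ into $M$ groups of size $Q$, and decode by maximum likelihood within each group. The decoder of the group containing the transmitted word succeeds with average probability $s(Q)$.

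The probability that some two words differ in fewer than $d/4$ places is at most $(MQ)^2e^{-d/8}$. For large $d$ this is below $\log M/(64\sqrt d)$. We can therefore fix a code with all distances at least $d/4$, for which the success probability of the correct group's decoder exceeds that of every single decoder by at least

$$\frac{\log M}{64\sqrt d}\ge2\alpha.$$

An estimator $\hat f$ defines a decoder by choosing the mean nearest to it in the distance $|\sqrt\mu-\sqrt{\hat f}|_2$. When this decoder fails,

$$\mathrm{KL}(\mu,\hat f)\ge\big|\sqrt\mu-\sqrt{\hat f}\big|_2^2\ge\frac14\cdot\frac d4\cdot\frac{(\sqrt2-1)^2}{10}\ge\frac d{1000}. \tag{4.3}$$

So for some word, with probability at least $2\alpha$, (4.3) holds while one of the group decoders is correct.

It remains to realize the $j$-th group decoder by a penalty. For a set $T$ of bins, define $f^T$ to equal $3r$ on $T$. Off $T$, let it equal the mean decoded from the data $1_T$. Put

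$$h_j(f)=-\sum_if_i+\frac16\min\Big\{\sum_Tw_T|T|:\ w\ge0,\ \sum_Tw_T=1,\ \sum_Tw_Tf^T=f\Big\},$$

with $\min\emptyset=+\infty$. This is a polyhedral convex function.

Suppose that $b=1_U$ and $f=\sum_Tw_Tf^T$. The tangent bound for the logarithm gives

$$-\sum_{i\in U}\log\frac{f_i}{3r_i}+\frac16\sum_Tw_T(|T|-|U|)\ \ge\ \sum_Tw_T\Big(\frac{|U\setminus T|}3+\frac{|T|-|U|}6\Big)=\frac16\sum_Tw_T|T\triangle U|.$$

Thus $f^U$ is the unique minimizer of $-L(b,\cdot)+h_j$. If the decoder is correct, then $\mathrm{KL}(\mu,f^U)\le|U|/(10n_0)$.

Finally, the probability that some bin contains two or more photons, or that $\sum_ib_i>10n_0$, is at most $d/(25n_0)\le\alpha$. Removing this event completes the proof. □

Consequently, $\mathrm{KL}_b$ cannot be replaced by any multiple of $\mathrm{KL}$ in (3.4), even if a multiple of $\log m$ is added to the remainder.

**Remark.** The order $\log M$ in (3.4) is necessary. Take $d=\lceil20\log M\rceil$ with $M$ large. By (4.2) and the same distance estimate, there is a code of $M$ words, at distances at least $d/4$, that every decoder misses with probability at least $1/2$. Let each penalty force the fit to equal one of the corresponding means. One candidate then has both errors equal to zero, whereas (4.3) holds with probability at least $1/2$ for some word.

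We close with an example showing that REKL does not satisfy Theorem 3.2. Apart from $-L(b,f)/m$, it consists of a difference quotient of $\log f$ between $b+\sigma w$ and $b-\sigma w$, where $w$ is Gaussian and $\sigma$ is small.

Let all $\mu_i$ equal a half-integer $a$, with $r_i=a-1/4$ and $\kappa=3$. Let one penalty force $f=\mu$, and let the other only impose $|f_i-a|\le1/4$. The second minimizer clips each datum to this interval. Since counts are integers, both difference quotients vanish whenever $\sigma\max_i|w_i|\le1/4$. REKL then chooses the second fit, which has the larger likelihood. Its Kullback-Leibler error is of order $m/a$, while both errors of the first fit are zero.

## 5 Concluding Remarks

Under a bounded dynamic range, convex penalized likelihood reconstructions can be compared at every count level, with leading constant $1+\varepsilon$ for the error at the detected photons and a remainder of optimal order in $M$. The ordinary Kullback-Leibler error admits such an inequality when the bins are well filled. By Theorem 4.4, it does not in general when they are sparse.

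The result is theoretical. The constants produced by the proof are very large, the expectations and minimizations defining (2.5) are taken exactly, and one evaluation of (2.4) requires $m$ reconstructions. It would be useful to find a cheaper functional with the same guarantee, and to allow a vanishing background. The proof relies on the variational characterization of the reconstruction, so it leaves open the corresponding question for truncated EM and ART iterations.
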